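# Admissibility of Balanced A/B Tests with and without Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-arm trial with a fixed budget is usually run by splitting the units evenly within covariate strata. We ask whether an adaptive design can make the probability of choosing the wrong arm decay at a faster exponential rate on some instance, and at a slower rate on none. For Bernoulli outcomes without covariates, the answer is known to be no. We settle the question for outcomes with a common bounded range and arbitrary covariate spaces: such a design exists if and only if the covariate can take at least two values.

We first find the exact error exponent of the finely stratified trial, with no smoothness assumption, by dualizing a KL projection at each covariate value. We then give a two-stage design that estimates the dual functions in a pilot. It never has a smaller exponent than the stratified trial. For binary outcomes and $k$ strata, its exponent is strictly larger on all but at most a $1/(2k-1)!!$ fraction of instances. Finally, we prove that without covariates no such improvement exists for any bounded outcome space, even though the arms may have very different variances.

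| | Arms | Outcomes | Covariates | Is even allocation admissible? |
|---|---|---|---|---|
| Kaufmann et al. (2016) | 2 | Gaussian, equal known variances | None | Yes |
| P.-A. Wang et al. (2024) | 2 | Bernoulli | None | Yes |
| Imbens et al. (2025) | $\ge3$ | Gaussian, equal variances | None | No |
| This work | 2 | Bounded | None | **Yes** |
| This work | 2 | Bounded, including Bernoulli | At least two values | **No** |

*Table 1. Admissibility in terms of error exponents. In the last row, the benchmark is the best balanced procedure that makes full use of the covariates.*

## 1. Introduction

An experimenter has $n$ units and two treatments, and must report which treatment has the larger mean outcome. She could assign half the units to each arm. She could also use early outcomes to send more units to the noisier arm. The second option carries a risk. A wrong recommendation is an exponentially rare event, and so is a misleading pilot. An adaptive rule that usually helps can therefore have a much larger error probability than the even split.

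Qin (2022) posed the problem of deciding whether some adaptive design is better than uniform sampling on at least one instance and worse on none. P.-A. Wang, Ariu and Proutiere (2024) proved that none exists for two Bernoulli arms. Imbens, Qin and Wager (2025) constructed one for three or more Gaussian arms. Their design gains by dropping poor arms, which is not an option in an A/B test.

These results leave the two-arm case unresolved in two ways. First, two Bernoulli arms with equal means have equal variances, so that model offers little reason to adapt. Second, experimental units nearly always carry covariates. A fair benchmark must then use the covariates too, and an adaptive design must remain safe however irregularly the outcomes depend on them. This paper addresses the following question:

*When can a two-arm trial adapt to observed outcomes so that it gains on some instances and loses on none?*

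Our approach comes from the work of J. Wang, Ren, Zhan and Zhou (2025) on policy learning under concept drift. They dualize a KL problem separately at each covariate value and for each action. They estimate the resulting dual functions on one fold and use them on another, where the estimation error enters only at second order. We apply this scheme to the KL projection that determines an error exponent. In our problem the dual functions measure the value of moving one unit from one arm to the other.

### 1.1 Our Contributions

**The Benchmark.** We compute the exact exponent of a finely stratified trial for arbitrary covariates. No balanced design does better, whichever consistent decision rule it uses (Proposition 2.4).

**A Dominating Design.** We construct a two-stage design whose exponent is never below the benchmark (Theorem 3.3) and is strictly above it under an explicit condition (Theorem 3.5). One binary covariate suffices (Corollary 3.6).

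**Admissibility without Covariates.** We extend the impossibility theorem of P.-A. Wang et al. from Bernoulli to bounded outcomes, by a different argument (Theorem 4.1). Together, these results decide admissibility for every covariate space and every compact outcome space (Corollary 4.2).

### 1.2 Related Works

**Fixed-Budget Identification.** Glynn and Juneja (2004) computed error exponents for static allocations. Kaufmann, Cappé and Garivier (2016) gave the change-of-measure bound that we use for balanced designs. Degenne (2023) showed that, already for two Bernoulli arms, no single algorithm is optimal on every instance. Admissibility is then the natural criterion. The closest works to ours are P.-A. Wang et al. (2024) and Imbens et al. (2025), neither of which treats covariates.

**Experimental Design with Covariates.** Hahn, Hirano and Karlan (2011) and Tabord-Meehan (2023) use a pilot to reduce asymptotic variance, and Bai (2022) studies the optimality of matched pairs. Kato et al. (2022) study Neyman allocation as the gap between arms vanishes. These criteria do not compare error exponents at every fixed instance. Kato and Ariu (2021) and Cho and Kallus (2026) use covariates in the fixed-confidence problem, where the sample size may grow after a misleading start.

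**Conditional KL Duality.** J. Wang et al. (2025) study regret at the root-$n$ scale, where it suffices for the estimated dual functions to be accurate with probability tending to one. We must also control exponentially rare pilots, so we prove a second-order bound that holds for every pilot outcome. Combining the method of types with slowly refined partitions goes back to Tusnády (1977).

## 2. Preliminaries

The covariate space $\mathcal X$ is a nonempty standard Borel space. The outcome space $\mathcal Y\subset\mathbb R$ is compact and has at least two points. We rescale it so that $\min\mathcal Y=-1$ and $\max\mathcal Y=1$. The arms are $a\in\{+1,-1\}$.

In round $t\le n$, the experimenter sees an independent draw $X_t\sim P_X$, chooses $A_t$, and sees $Y_t$. Given the past, the law of $Y_t$ depends only on $(X_t,A_t)$. We work with the *scores*
$$Z_t=A_tY_t,\qquad S_n=\sum_{t\le n}Z_t.$$
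An *instance* $P$ consists of $P_X$ and the laws $P_a(\cdot\mid x)$ of the score given $X=x$ and $A=a$.

**Assumption 2.1 (Common range).** For every $x$ and $a$, the support of $P_a(\cdot\mid x)$ contains $-1$ and $1$.

For binary outcomes, this says that the success probabilities lie in $(0,1)$. The dependence on $x$ need only be measurable.

Let $m_a(x)$ be the mean of $P_a(\cdot\mid x)$. The average treatment effect is
$$\Delta(P)=\mathbb E_{P_X}[m_+(X)+m_-(X)].$$
An instance with $\Delta=0$ is a *null*. The set of all other instances is $\mathcal P$.

### 2.1 The Admissibility Formulation

A *procedure* specifies, for each $n$, a sequential assignment rule and a final decision $\hat a\in\{\pm1\}$. Both may be randomized. Let $P^n$ be the law of the whole experiment, and let $\mathrm{err}_n(P)=P^n(\hat a\ne\operatorname{sign}\Delta(P))$. Define
$$\underline e(P)=\liminf_n\frac{-\log\mathrm{err}_n(P)}n,\qquad \overline e(P)=\limsup_n\frac{-\log\mathrm{err}_n(P)}n.$$
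The benchmark exponent is
$$\Gamma(P)=\inf\{D(R\|P):\Delta(R)\Delta(P)\le0\},$$
where
$$D(R\|P)=\mathrm{KL}(R_X\|P_X)+\tfrac12\sum_a\mathbb E_{R_X}\mathrm{KL}\big(R_a(\cdot\mid X)\,\|\,P_a(\cdot\mid X)\big).$$

**Definition 2.2.** A procedure is *safe* if $\underline e(P)\ge\Gamma(P)$ for every $P\in\mathcal P$. The balanced trial is *admissible* if every safe procedure has $\overline e(P)\le\Gamma(P)$ for every $P\in\mathcal P$.

### 2.2 Strong Duality

For a law $q$ on $[-1,1]$, put $\Lambda(q,\lambda)=\log\int e^{\lambda z}q(dz)$. For a pair $\mathbf q=(q_+,q_-)$, put
$$g(\lambda;\mathbf q)=\Lambda(q_+,\lambda)-\Lambda(q_-,\lambda).$$
We write $\mathbf Q(x)$ for the pair of score laws of an instance $Q$ at $x$.

Given $P$ and $\lambda\in\mathbb R$, let
$$M_a(x)=\int e^{-\lambda z}P_a(dz\mid x),\qquad \rho(\lambda)=\mathbb E_{P_X}\sqrt{M_+(X)M_-(X)},$$
and define a tilted instance $Q^\lambda$ by
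$$\frac{dQ^\lambda_a}{dP_a}(z\mid x)=\frac{e^{-\lambda z}}{M_a(x)},\qquad \frac{dQ^\lambda_X}{dP_X}(x)=\frac{\sqrt{M_+(x)M_-(x)}}{\rho(\lambda)}.\tag{1}$$
The functions $\log M_a(x)$ are the covariate-dependent dual variables, one for each arm.

**Lemma 2.3 (Strong duality).** Let $P\in\mathcal P$.

1. The function $\rho$ has a unique minimizer $\lambda_P$, whose sign is that of $\Delta(P)$. The instance $Q_P:=Q^{\lambda_P}$ is a null, and $\Gamma(P)=D(Q_P\|P)=-\log\rho(\lambda_P)>0$.
2. With $Q=Q_P$ and $\lambda=\lambda_P$, every procedure satisfies
$$\frac{dP^n}{dQ^n}=\exp\Big(-n\Gamma(P)+\lambda S_n-\frac12\sum_{t\le n}A_t\,g(\lambda;\mathbf Q(X_t))\Big).\tag{2}$$
3. Conversely, for every null $Q$ and every $\lambda\ne0$, some $P\in\mathcal P$ has $(Q_P,\lambda_P)=(Q,\lambda)$. It satisfies
$$\Gamma(P)=\log\mathbb E_{Q_X}\exp\Big(\tfrac12\sum_a\Lambda(Q_a(\cdot\mid X),\lambda)\Big)\le\lambda^2/2.$$

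Fix nested finite partitions $\mathcal C_n$ that generate the Borel sets of $\mathcal X$. Fix also nested finite grids $\{\pm1\}\subseteq\mathcal Y_n\subseteq\mathcal Y$ whose union is dense in $\mathcal Y$. Let both grow slowly enough that
$$|\mathcal C_n|\,|\mathcal Y_n|\log n=o(n).$$
The *matched trial* alternates between the arms within each cell of $\mathcal C_n$ and reports $\operatorname{sign}S_n$, with $\operatorname{sign}0=1$. Randomizing the order within successive pairs changes none of our arguments.

Call a procedure *consistent* if its error probability tends to zero on $\mathcal P$. Call it *balanced* if $\mathbb E\sum_tA_tf(X_t)=o(n)$ for every bounded measurable $f$ and every instance in $\mathcal P$.

**Proposition 2.4 (The benchmark).** For every $P\in\mathcal P$, the matched trial has $\underline e(P)=\overline e(P)=\Gamma(P)$. Every consistent balanced procedure has $\overline e(P)\le\Gamma(P)$.

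The second statement covers complete and stratified randomization at equal proportions, with any form of regression adjustment. Both results are proved in Appendix B.

## 3. A Dominating Design with Covariates

### 3.1 The Procedure

Suppose that the decision is $\operatorname{sign}S_n$. Then $\lambda_PS_n\le0$ on the error event, and (2) shows that a design gains by making $\sum_tA_tg(\lambda_P;\mathbf Q(X_t))$ positive. Under the least favorable null $Q$, a pilot reveals $Q$ but says nothing about $\lambda_P$. We therefore look for an imbalance that helps for all $\lambda$ at once.

Let $\phi(\lambda)=\min(\lambda^2,1)$. Let $d(\mathbf q)\in[0,\tfrac12]$ be the smallest of the four masses $q_a(\{\pm1\})$. We take $n=2N$, discarding one unit if necessary.

> **Algorithm 1: Safe two-stage trial**
>
> 1. For the first $N$ units, alternate between the arms within each cell $C\in\mathcal C_n$. Let $N_C$ be the number of these units in $C$, and let $\ell_C=\lfloor N_C/2\rfloor$.
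> 2. Round the pilot outcomes to the nearest point of $\mathcal Y_n$. Let $\hat q_{C,a}$ be the empirical law of the first $\ell_C$ rounded scores from arm $a$ in $C$. Put $\hat d_C=d(\hat{\mathbf q}_C)$, with $\hat d_C=0$ if $\ell_C=0$.
> 3. Over the box $|b_C|\le\hat d_C/4$, find a maximizer $\hat b$ of
> $$J(b)=\inf_{\lambda\ne0}\frac1{\phi(\lambda)}\sum_C\ell_Cb_C\,g(\lambda;\hat{\mathbf q}_C)-8\sum_C\frac{\ell_Cb_C^2}{\hat d_C}.$$
> Cells with $\hat d_C=0$ are omitted from the sums.
> 4. Among the remaining $N$ units, give arm $\operatorname{sign}\hat b_C$ to the first $\lfloor2\ell_C|\hat b_C|\rfloor$ arrivals in $C$. Alternate afterwards.
> 5. Return $\hat a=\operatorname{sign}S_n$, computed from all the unrounded scores.

The function $J$ is concave and upper semicontinuous, so a maximizer exists. Also $J(\hat b)\ge J(0)=0$.

**Remark 3.1 (Quotas).** Step 4 limits the imbalance in a cell by its pilot count. If it fixed an assignment proportion instead, a few misleading pilot observations could misdirect a large number of later units.

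### 3.2 Theoretical Guarantees

The next lemma explains the penalty in $J$. It bounds the error of an estimated dual function by the KL cost of that error and a second-order term. The bound is uniform in $\lambda$, and the two laws need not be close.

**Lemma 3.2 (Second-order bound).** Let $q,q'$ be finitely supported laws on $[-1,1]$, with $q(\{1\}),q(\{-1\})\ge d>0$. For all $\lambda\in\mathbb R$ and $|\beta|\le d/2$,
$$\mathrm{KL}(q\|q')+\beta\big[\Lambda(q',\lambda)-\Lambda(q,\lambda)\big]\ge-\frac{2\beta^2\phi(\lambda)}d.$$

**Theorem 3.3 (Safety).** For every $P\in\mathcal P$, Algorithm 1 satisfies
$$\underline e(P)\ge\Gamma(P)+c(Q_P)\,\phi(\lambda_P),$$
where $c(Q)\ge0$ is defined in (7) and depends on the instance only through $Q$.

To state when the gain is positive, let $\xi(\mathbf q)$ be the mean of $q_+$ minus the mean of $q_-$.

**Definition 3.4.** A null $Q$ is *improvable* if the following hold.

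1. Its outcomes all lie in one grid $\mathcal Y_j$. This is automatic when $\mathcal Y$ is finite.
2. The variable $\xi(\mathbf Q(X))$ is not almost surely zero.
3. There are $c_0,d_0>0$ and a bounded measurable $b^\circ$, vanishing wherever $d(\mathbf Q(x))<d_0$, such that
$$\mathbb E_{Q_X}[b^\circ(X)g(\lambda;\mathbf Q(X))]\ge c_0\phi(\lambda)\quad\text{for all }\lambda.$$

**Theorem 3.5 (Strict gain).** If $Q$ is improvable, then $c(Q)>0$.

By Lemma 2.3(3), we then have $\underline e(P)\ge(1+2c(Q))\Gamma(P)$ whenever $Q_P=Q$ and $|\lambda_P|\le1$. The relative gain thus persists as these instances approach the null.

For outcomes in $\{\pm1\}$, there is a simple criterion in terms of $P$ itself. Let $p_a(x)$ be the probability that $Y=1$, and let $\mathcal I(x)$ be the interval with endpoints $p_+(x)$ and $1-p_-(x)$. For nondegenerate intervals, write $[u,v]\prec[u',v']$ if $u<u'$ and $v<v'$.

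**Corollary 3.6 (Binary outcomes).** Suppose that $P\in\mathcal P$ has outcomes in $\{\pm1\}$, and that $\mathcal I(X)\prec\mathcal I(X')$ with positive probability for independent $X,X'\sim P_X$. Then Algorithm 1 has $\underline e(P)>\Gamma(P)$.

If $P_X$ is supported on exactly $k$ points, the condition holds for a set of success probabilities in $(0,1)^{2k}$ of Lebesgue measure $1-1/(2k-1)!!$.

The fractions for $k=2,3,4$ are $2/3$, $14/15$ and $104/105$. One example has two equally likely strata, with $(p_+,p_-)=(0.1,0.2)$ and $(0.3,0.1)$.

## 4. Admissibility without Covariates

**Theorem 4.1 (Error lower bound).** If $\mathcal X$ has one point, every safe procedure has $\underline e(P)=\overline e(P)=\Gamma(P)$ for every $P\in\mathcal P$.

The proof, given in Appendix B.6, uses safety at two extremes.

- Safety on instances with very large gaps forces the decision to agree with $\operatorname{sign}S_n$ whenever $|S_n|$ is of order $n$.
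- Near a typical null, an imbalance makes $S_n$ drift. Once an arm has received noticeably more than half the budget, the decision is therefore fixed. At that moment the procedure has less information than a completed balanced trial, which violates safety on instances with very small gaps.

With covariates, the drifts caused by imbalances in different strata can cancel. Algorithm 1 enforces this cancellation, since $J(b)>-\infty$ requires $\sum_C\ell_Cb_C\,\xi(\hat{\mathbf q}_C)=0$.

**Corollary 4.2 (Dichotomy).** For every compact $\mathcal Y$ with at least two points, the balanced trial is admissible if and only if $\mathcal X$ has one point.

*Proof.* Theorem 4.1 gives one direction. If $\mathcal X$ has at least two points, the example after Corollary 3.6 belongs to $\mathcal P$ for every $\mathcal Y$. Algorithm 1 is safe and gains on that example. ∎

**Remark 4.3 (Uninformative covariates).** No safe procedure gains on an instance whose outcome laws do not depend on $x$. To see this, fix $P_X$ and treat the covariates as internal randomness. The result is a safe procedure for the problem without covariates, with the same $\Gamma$, so Theorem 4.1 applies.

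## 5. Discussion

Unequal variances alone do not allow a bounded two-arm trial to adapt without a loss on some instance. A binary covariate does allow it, and one interim analysis is enough.

Our results concern exponents at fixed instances. They do not assert dominance at a given sample size, and we have not optimized the constants in Algorithm 1. We also do not determine the exact set of instances on which some safe procedure gains. Theorem 3.5 and Remark 4.3 bound that set from the two sides.

## A. Notation and Standard Facts

Cells of probability zero are ignored throughout. We use the following standard facts.

- **(F1)** The empirical law of $\ell$ independent draws from a finitely supported $q'$ equals $q$ with probability at most $e^{-\ell\,\mathrm{KL}(q\|q')}$ (Cover and Thomas, 2006, Chapter 11).
- **(F2)** $\mathrm{KL}(q\|q')\ge\frac12\|q-q'\|_1^2$ and $\mathrm{KL}(q\|q')\ge\sum_z(\sqrt{q(z)}-\sqrt{q'(z)})^2$.
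- **(F3)** $\mathrm{KL}(q\|q')\ge\mathbb E_q\log f-\log\mathbb E_{q'}f$ for positive $f$.
- **(F4)** $\mathrm{KL}(R\|P)\ge R(F)\log(1/P(F))-\log2$ for every event $F$.

## B. Deferred Proofs of the Main Results

### B.1 Proof of Lemma 2.3

**Part (1).** By Assumption 2.1, $\frac12\sum_a\log M_a(x)$ is strictly convex in $\lambda$ and tends to infinity as $|\lambda|\to\infty$. Hence $\rho$ is strictly convex and, by Fatou's lemma, tends to infinity. Differentiating under the integral gives
$$(\log\rho)'(\lambda)=-\Delta(Q^\lambda)/2.$$
Since $Q^0=P$ and $\rho(0)=1$, the minimizer has the sign of $\Delta(P)$, the instance $Q_P$ is a null, and $\rho(\lambda_P)<1$.

The logarithms of the densities in (1) are bounded. For any instance $R$, the terms $\log M_a$ cancel, and we get
$$D(R\|P)=D(R\|Q_P)-\log\rho(\lambda_P)-\lambda_P\Delta(R)/2.\tag{3}$$
If $\Delta(R)\Delta(P)\le0$, this is at least $-\log\rho(\lambda_P)$. Equality holds at $R=Q_P$.

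**Part (2).** By (1), $\Lambda(Q_a(\cdot\mid x),\lambda)=-\log M_a(x)$. The assignment and decision probabilities cancel in the likelihood ratio. Each round contributes
$$\frac{\rho(\lambda)}{\sqrt{M_+(x)M_-(x)}}\,e^{\lambda z}M_a(x)=\rho(\lambda)\exp\Big(\lambda z-\frac a2\,g(\lambda;\mathbf Q(x))\Big).$$

**Part (3).** Write $\Lambda_a(x)=\Lambda(Q_a(\cdot\mid x),\lambda)$. Define $P$ by $dP_a/dQ_a=e^{\lambda z-\Lambda_a}$ and $dP_X/dQ_X\propto e^{(\Lambda_++\Lambda_-)/2}$. The tilt (1) of $P$ at $\lambda$ is the null $Q$, so $\lambda$ minimizes $\rho$. Since $\lambda\ne0$, strict convexity gives $\Delta(P)\ne0$.

Finally,
$$1/\rho(\lambda)=\mathbb E_{Q_X}e^{(\Lambda_++\Lambda_-)/2}\le\tfrac12\mathbb E_{Q_X}[e^{\Lambda_+}+e^{\Lambda_-}].$$
The right side is the moment generating function of a mean-zero variable in $[-1,1]$. By Hoeffding's lemma, it is at most $e^{\lambda^2/2}$. ∎

### B.2 Proof of Proposition 2.4

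Fix $P$, and write $Q=Q_P$ and $\lambda=\lambda_P$. Let $\bar q_{C,a}$ be the law under $Q$ of the rounded score from arm $a$ when $X\sim Q_X(\cdot\mid C)$. Put
$$\bar g_C=g(\lambda;\bar{\mathbf q}_C),\qquad I_C=\sum_{t\le n:\,X_t\in C}A_t.$$
Note that $|\bar g_C|\le2|\lambda|$. The next lemma is proved in Appendix C.2.

**Lemma B.1.** Every procedure with $\hat a=\operatorname{sign}S_n$ satisfies
$$\underline e(P)\ge\Gamma(P)+\liminf_n-\frac1n\log\mathbb E_{Q^n}\exp\Big(-\frac12\sum_CI_C\bar g_C\Big).$$

The matched trial has $|I_C|\le1$, so the lemma gives $\underline e(P)\ge\Gamma(P)>0$. In particular, it is consistent.

It is also balanced. For a bounded $f$, let $f_n=\mathbb E_{P_X}[f\mid\mathcal C_n]$. Then
$$\Big|\sum_tA_tf(X_t)\Big|\le|\mathcal C_n|\,\|f\|_\infty+\sum_t|f-f_n|(X_t),$$
and the right side has expectation $o(n)$ by martingale convergence.

Now take any consistent balanced procedure, and let $s=\operatorname{sign}\Delta(P)$. For $\eta>0$, define $R$ by $R_X=Q_X$ and $dR_a/dQ_a\propto e^{-s\eta z}$. Then $s\Delta(R)<0$, so $R^n(\hat a=-s)\to1$.

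The function $f(x)=\sum_aa\,\mathrm{KL}(R_a(\cdot\mid x)\|P_a(\cdot\mid x))$ is bounded. The chain rule and balance give
$$\mathrm{KL}(R^n\|P^n)=nD(R\|P)+\tfrac12\mathbb E_{R^n}\sum_tA_tf(X_t)=nD(R\|P)+o(n).$$
By (F4), $\overline e(P)\le D(R\|P)$. By (3), the right side tends to $\Gamma(P)$ as $\eta\to0$. ∎

### B.3 Proof of Theorem 3.3

Keep the notation of B.2. Let $N'_C$ be the number of second-stage units in $C$. Define $\tilde b_C$ by
$$2\ell_C\tilde b_C=\operatorname{sign}(\hat b_C)\min\{2\ell_C|\hat b_C|,\,N'_C\},$$
with $\tilde b_C=0$ if $\ell_C=0$. Thus $\tilde b_C$ lies between $0$ and $\hat b_C$.

The two runs of alternation and the rounding of the quota give $|I_C-2\ell_C\tilde b_C|\le3$. Therefore
$$\Big|\tfrac12\sum_CI_C\bar g_C-G\Big|\le3|\lambda||\mathcal C_n|=o(n),\qquad G:=\sum_C\ell_C\tilde b_C\bar g_C.\tag{4}$$

**The cost of a table.** The variable $G$ is a function of the table $T=(N_C,N'_C,\hat{\mathbf q}_C)_C$. The number of tables is at most $(n+1)^{2|\mathcal C_n|(1+|\mathcal Y_n|)}=e^{o(n)}$. Define
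$$K_X=\sum_C\Big[N_C\log\frac{N_C}{NQ_X(C)}+N'_C\log\frac{N'_C}{NQ_X(C)}\Big],\qquad K_Y=\sum_{C,a}\ell_C\,\mathrm{KL}(\hat q_{C,a}\|\bar q_{C,a}),$$
and let $K(T)=K_X+K_Y$.

Condition on the cells of all $n$ units. The pilot assignments are then fixed, and under $Q^n$ the rounded pilot scores are independent with laws $\bar q_{C,a}$. Applying (F1) to the cell counts of both stages and to these scores shows that $T$ has probability at most $e^{-K(T)}$.

**The error of the pilot.** In each cell with $\hat d_C>0$, apply Lemma 3.2 with $q=\hat q_{C,a}$, $q'=\bar q_{C,a}$ and $\beta=2a\tilde b_C$. This is allowed because $|\beta|\le\hat d_C/2$. Multiply by $\ell_C/2$, sum over $a$ and $C$, and use $|\tilde b_C|\le|\hat b_C|$:
$$G\ge\sum_C\ell_C\tilde b_C\,g(\lambda;\hat{\mathbf q}_C)-8\phi(\lambda)\sum_C\frac{\ell_C\hat b_C^2}{\hat d_C}-\frac{K_Y}2.\tag{5}$$

**Unfilled quotas.** Call $C$ *short* if $\tilde b_C\ne\hat b_C$. In a short cell, $N'_C<2\ell_C|\hat b_C|\le N_C/4$. By (F2) and the inequality $u^2+v^2\ge(u-v)^2/2$,
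$$K_X\ge\frac12\sum_C\big(\sqrt{N_C}-\sqrt{N'_C}\big)^2\ge\sum_{C\text{ short}}\frac{N_C}8.$$
Both empirical moment generating functions in cell $C$ lie in $[\hat d_Ce^{|\lambda|},e^{|\lambda|}]$. Hence $|g(\lambda;\hat{\mathbf q}_C)|\le\log(1/\hat d_C)$. Since $d\log(1/d)\le1/e$,
$$\sum_C\ell_C|\hat b_C-\tilde b_C|\,|g(\lambda;\hat{\mathbf q}_C)|\le\sum_{C\text{ short}}\frac{N_C}{8e}\le\frac{K_X}2.\tag{6}$$

**Putting everything together.** Write $J_T=J(\hat b)\ge0$. By (5), (6) and the definition of $J$,
$$G\ge\phi(\lambda)J_T-K(T)/2.$$
Define
$$c(Q)=\liminf_n\frac1n\min_T\Big[\frac{K(T)}2+J_T\Big]\ge0,\tag{7}$$
where the minimum is over tables of positive probability under $Q^n$. This quantity does not involve $\lambda_P$. Because $\phi\le1$,
$$\mathbb E_{Q^n}e^{-G}\le\sum_Te^{-K(T)/2-\phi(\lambda)J_T}\le\exp\Big(o(n)-\phi(\lambda)\min_T\big[K(T)/2+J_T\big]\Big).$$
Lemma B.1 and (4) complete the proof. ∎

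### B.4 Proof of Theorem 3.5

Suppose that $c(Q)=0$. Along a subsequence, there are tables of positive probability with $K(T)=o(n)$ and $J_T=o(n)$. We construct a feasible vector whose objective value is of order $n$.

In this proof, expectations and convergence in probability refer to $X\sim Q_X$. Quantities indexed by cells are viewed as functions of $x$.

**The tables converge.** Put $u_n=2\ell_C/(NQ_X(C))$ on $C$. Then $\mathbb Eu_n\le1$, and every cellwise constant $F$ satisfies
$$\sum_C\ell_CF_C=\frac N2\mathbb E[u_nF].$$
By (F2),
$$\mathbb E|u_n-1|\le\frac{|\mathcal C_n|}N+\sqrt{\frac{2K_X}N}\to0,\qquad \sum_a\mathbb E\big[u_n\|\hat q_a-\bar q_a\|_1^2\big]\le\frac{4K_Y}N\to0.$$
For $n\ge j$, rounding has no effect and all score laws live on one finite set. Martingale convergence gives $\bar{\mathbf q}\to\mathbf Q(X)$. Thus $\hat{\mathbf q}\to\mathbf Q(X)$ in probability, however it is defined on cells with $\ell_C=0$.

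**Separating the linear term.** Let $\chi(\lambda)$ be $\lambda$ clipped to $[-1,1]$. For $\lambda\ne0$, define $r$ by
$$g(\lambda;\mathbf q)=\chi(\lambda)\xi(\mathbf q)+\phi(\lambda)r(\lambda;\mathbf q).$$
Condition 3 of Definition 3.4 remains true if $d_0$ decreases. Conditions 1 and 2 and Assumption 2.1 let us choose $d_0$ so that $\xi(\mathbf Q(X))\ne0$ with positive probability on $B=\{x:d(\mathbf Q(x))\ge d_0\}$.

Consider the compact set of pairs on the fixed finite support with $d(\mathbf q)\ge d_0/2$. On this set, the functions $r(\lambda;\cdot)$ are uniformly bounded and equicontinuous, for the following reasons.

- For $|\lambda|\le1$, Taylor's formula gives $r(\lambda;\mathbf q)=\int_0^1(1-s)\,\partial_\lambda^2g(s\lambda;\mathbf q)\,ds$, which is jointly continuous on a compact set.
- For $|\lambda|>1$, we have $|g|\le\log(2/d_0)$ and $|\Lambda(q,\lambda)-\Lambda(q',\lambda)|\le2\|q-q'\|_1/d_0$.

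Letting $\lambda\to0$ from both sides in condition 3 gives $\mathbb E[b^\circ\xi(\mathbf Q)]=0$. Consequently, $\mathbb E[b^\circ r(\lambda;\mathbf Q)]\ge c_0$ for all $\lambda\ne0$.

**A feasible vector.** Let $v=\xi(\mathbf Q)\mathbf 1_B$, so that $\mathbb E[v\,\xi(\mathbf Q)]>0$. For $f\in\{b^\circ,v\}$, put
$$f_n=\mathbb E[f\mid\mathcal C_n]\,\mathbf 1\{\hat d\ge d_0/2\}.$$
Both choices of $f$ vanish outside $B$. Hence $f_n\to f$ boundedly in probability. Together with the two preceding steps, this gives
$$\mathbb E[u_nf_n\xi(\hat{\mathbf q})]\to\mathbb E[f\xi(\mathbf Q)],\qquad \sup_{\lambda\ne0}\big|\mathbb E[u_nf_nr(\lambda;\hat{\mathbf q})]-\mathbb E[fr(\lambda;\mathbf Q)]\big|\to0.$$
Set $b_n=b^\circ_n-\theta_nv_n$, where
$$\theta_n=\frac{\mathbb E[u_nb^\circ_n\xi(\hat{\mathbf q})]}{\mathbb E[u_nv_n\xi(\hat{\mathbf q})]}\to0.$$
Then $\mathbb E[u_nb_n\xi(\hat{\mathbf q})]=0$. For large $n$, we have $|b_n|\le L:=\|b^\circ\|_\infty+1$ and
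$$\mathbb E[u_nb_ng(\lambda;\hat{\mathbf q})]\ge c_0\phi(\lambda)/2\quad\text{for all }\lambda.$$
For $0<\kappa\le d_0/(8L)$, the vector $\kappa b_n$ is feasible. Therefore
$$J_T\ge J(\kappa b_n)\ge\frac N2\Big(\frac{\kappa c_0}2-\frac{16\kappa^2L^2}{d_0}\Big).$$
For a small fixed $\kappa$, this is a positive multiple of $n$, which contradicts $J_T=o(n)$. ∎

### B.5 Proof of Corollary 3.6

The endpoints of $\mathcal I(x)$ are the probabilities that $Z=1$ under the two arms. The tilt (1) applies one strictly increasing map to all these probabilities, and it preserves the null sets of $P_X$. The ordering condition therefore also holds for the intervals whose endpoints are the score means $m_\pm(x)$ under $Q=Q_P$.

Cover the possible pairs of ordered intervals by countably many products of small boxes. One product has positive probability. This yields $\gamma>0$ and disjoint sets $B_1,B_2$ of positive $Q_X$-measure with two properties:

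- On $B_1\cup B_2$, the intervals have length at least $\gamma$ and lie in $[-1+\gamma,1-\gamma]$.
- For $x\in B_1$ and $x'\in B_2$, each endpoint at $x'$ exceeds the corresponding endpoint at $x$ by at least $\gamma$.

Let $w_x(s)$, for $s\in[0,1]$, run linearly from the left endpoint at $x$ to the right one. Put $\tau=\tanh\lambda$. On $B_1\cup B_2$,
$$\frac{g(\lambda;\mathbf Q(x))}{\xi(\mathbf Q(x))}=\frac{\log(1+\tau m_+(x))-\log(1+\tau m_-(x))}{m_+(x)-m_-(x)}=\int_0^1\frac{\tau\,ds}{1+\tau w_x(s)}.$$
Take $b^\circ=0$ outside $B_1\cup B_2$, and on that set take
$$b^\circ=\frac1{\xi(\mathbf Q)}\Big(\frac{\mathbf 1_{B_1}}{Q_X(B_1)}-\frac{\mathbf 1_{B_2}}{Q_X(B_2)}\Big).$$
For $w,w'\in(-1,1)$ with $w'\ge w+\gamma$,
$$\frac\tau{1+\tau w}-\frac\tau{1+\tau w'}=\frac{\tau^2(w'-w)}{(1+\tau w)(1+\tau w')}\ge\frac{\gamma\tau^2}4\ge\frac{\gamma\phi(\lambda)}8.$$
Hence $Q$ is improvable, with $c_0=\gamma/8$ and $d_0=\gamma/2$. Theorems 3.3 and 3.5 give the first claim.

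For the second claim, draw the $2k$ success probabilities independently and uniformly. Almost surely $\Delta\ne0$. The intervals induce a uniform pairing of the $2k$ ordered endpoints, and there are $(2k-1)!!$ pairings. Only the completely nested pairing contains no two intervals related by $\prec$. ∎

### B.6 Proof of Theorem 4.1

Fix a safe procedure and a null $Q$. Write $m_a$ and $\sigma_a^2>0$ for the mean and variance of $Q_a$. Put $\mu=|m_+|=|m_-|<1$. Let $N_a(t)$ count the uses of arm $a$ in the first $t$ rounds.

For $\lambda\ne0$, let $P_\lambda$ be the instance of Lemma 2.3(3), obtained by tilting both arms of $Q$ by $e^{\lambda z}$. Its correct decision is $\operatorname{sign}\lambda$. Put
$$\psi_a(\lambda)=\mathrm{KL}(Q_a\|P_{\lambda,a})=\Lambda(Q_a,\lambda)-\lambda m_a.$$
Then $\Gamma(P_\lambda)=\frac12\sum_a\psi_a(\lambda)$, and $\psi_a(\lambda)\sim\sigma_a^2\lambda^2/2$ as $\lambda\to0$.

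We repeatedly use the fact that a sum of at most $n$ uniformly bounded martingale differences is $o_p(n)$.

**Step 1: The decision follows the sign of the score.** We claim that, for every $\gamma>0$,
$$\frac1n\log Q^n(\hat aS_n\le-\gamma n)\to-\infty.\tag{8}$$
Fix $s\in\{\pm1\}$ and $\lambda$ of sign $s$. The event $F_s=\{\hat a=-s,\ sS_n\ge\gamma n\}$ is an error under $P_\lambda$. By (2) and safety,
$$\limsup_n\frac1n\log Q^n(F_s)\le-|\lambda|\gamma+\tfrac12|g(\lambda;\mathbf Q)|.$$
Assumption 2.1 gives $\Lambda(Q_a,\lambda)/|\lambda|\to1$ as $|\lambda|\to\infty$, for both arms. Thus $g(\lambda;\mathbf Q)=o(|\lambda|)$, and letting $|\lambda|\to\infty$ proves (8).

It follows that the event in (8) has vanishing probability under any sequence of laws whose densities relative to $Q^n$ are at most $e^{O(n)}$. The hybrid laws below have this property.

**Step 2: If $\mu>0$, then $N_a(n)/n\to1/2$ in $Q^n$-probability.** Otherwise there are an arm $a$ and constants $\gamma,c_1>0$ such that, along a subsequence,
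$$Q^n\big(N_a(n)\ge(\tfrac12+\gamma)n\big)\ge c_1.$$
Choose $\gamma'\in(0,\gamma)$ with $\gamma'\sigma_a^2<\gamma\sigma_{-a}^2$, and let $s=\operatorname{sign}m_a$. Choose $\lambda$ of sign $-s$, small enough that both of the following hold:

- $\kappa:=\gamma\psi_{-a}(\lambda)-\gamma'\psi_a(\lambda)>0$.
- Each score mean under $P_\lambda$ is within $\gamma'\mu$ of the corresponding mean under $Q$.

Let $t^*$ be the first time that $N_a(t)\ge(\frac12+\gamma')n$, or $n$ if there is no such time. The event
$$F=\big\{N_a(t^*)\ge(\tfrac12+\gamma')n,\ \ N_{-a}(t^*)\le(\tfrac12-\gamma)n\big\}$$
is determined by the first $t^*$ rounds, and $Q^n(F)\ge c_1$. Let $H$ be the law of the experiment when scores are drawn from $Q$ through round $t^*$ and from $P_\lambda$ afterwards. Then $H(F)\ge c_1$.

On $F$, we have $N_a(n)-N_{-a}(n)\ge2\gamma'n$, whatever happens after $t^*$. Under $H$, the conditional means of the terms of $sS_n$ therefore sum to at least
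$$2\gamma'\mu n-\gamma'\mu n=\gamma'\mu n$$
on $F$. Outside an event of vanishing $H$-probability, $F$ thus implies $sS_n\ge\gamma'\mu n/2$ and, by Step 1, $\hat a=s$. This decision is an error under $P_\lambda$.

Only the first $t^*$ rounds contribute to the likelihood ratio of $H$ to $P_\lambda^n$. Since $N_a(t^*)\le(\frac12+\gamma')n+1$, on $F$ we have
$$\log\frac{dH}{dP_\lambda^n}=N_a(t^*)\psi_a(\lambda)+N_{-a}(t^*)\psi_{-a}(\lambda)+o_p(n)\le n\big(\Gamma(P_\lambda)-\kappa\big)+o_p(n),$$
with remainders taken under $H$. Along the subsequence, it follows that
$$\mathrm{err}_n(P_\lambda)\ge(c_1-o(1))\,e^{-n(\Gamma(P_\lambda)-\kappa/2)}.$$
This contradicts safety.

**Step 3: A short final segment forces either decision.** Fix $P\in\mathcal P$, and let $s=\operatorname{sign}\Delta(P)$. Let $Q$ be any null with $\mu>0$ whose arms are exponential tilts of those of $P$.

By Assumption 2.1, a further tilt gives laws $U_a$ under which $sZ$ has mean at most $-(1+\mu)/2$ for both arms. Fix $\epsilon\in(0,1)$ and put $n_0=\lfloor(1-\epsilon)n\rfloor$. Now let $H$ draw scores from $Q$ for $n_0$ rounds and from $U$ afterwards.

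The first $n_0$ rounds have the same law under $H$ and $Q^n$. Step 2 therefore gives
$$N_a(n_0)\le n/2+o_p(n),\qquad |N_+(n_0)-N_-(n_0)|\le\epsilon n+o_p(n).$$
Under $H$, we conclude that
$$sS_n\le\mu\epsilon n-\frac{1+\mu}2\epsilon n+o_p(n)=-\frac{1-\mu}2\epsilon n+o_p(n).$$
By Step 1, $H(\hat a=-s)\to1$.

Let $L<\infty$ bound $\log(dU_a/dP_a)$ for both arms. It does not depend on $\epsilon$. Then
$$\log\frac{dH}{dP^n}\le\sum_aN_a(n_0)\,\mathrm{KL}(Q_a\|P_a)+L\epsilon n+o_p(n)\le n\big(D(Q\|P)+L\epsilon\big)+o_p(n).$$
Changing measure and letting $\epsilon\to0$ gives $\overline e(P)\le D(Q\|P)$.

If the score means of $Q_P$ are nonzero, take $Q=Q_P$. Otherwise, tilt its two arms to have means $\eta$ and $-\eta$, and let $\eta\downarrow0$. By (3), $D(Q\|P)\to\Gamma(P)$. In both cases $\overline e(P)\le\Gamma(P)$, and safety gives $\underline e(P)\ge\Gamma(P)$. ∎

## C. Proofs of Technical Lemmas

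### C.1 Proof of Lemma 3.2

We may assume that $\mathrm{KL}(q\|q')<\infty$. Put
$$\omega(z)=e^{\lambda z-\Lambda(q,\lambda)},\qquad R=\mathbb E_{q'}\omega,\qquad V=\operatorname{Var}_q\omega.$$
Then $\mathbb E_q\omega=1$ and $\log R=\Lambda(q',\lambda)-\Lambda(q,\lambda)$.

Since $e^{\Lambda(q,\lambda)}\ge de^{|\lambda|}$, we have $0<\omega\le1/d$ on $[-1,1]$, and so $V\le1/d$. With $r=e^{-\Lambda(q,\lambda)}$, the variable $\omega$ lies in $[re^{-|\lambda|},re^{|\lambda|}]$. Hence
$$V\le(re^{|\lambda|}-1)(1-re^{-|\lambda|})=2r\cosh\lambda-r^2-1\le\sinh^2\lambda.$$
For $|\lambda|\le1$, this is at most $2\lambda^2\le\lambda^2/d$. Thus $V\le\phi(\lambda)/d$ for all $\lambda$. It remains to show that $\mathrm{KL}(q\|q')+\beta\log R\ge-2\beta^2V$.

**The case $\beta\le0$.** Let $f=1+\beta(\omega-1)\ge1/2$. Then
$$\log\mathbb E_{q'}f\le\beta(R-1)\le\beta\log R.$$
Apply (F3), together with $\log(1+y)\ge y-y^2$ for $y\ge-1/2$:
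$$\mathrm{KL}(q\|q')+\beta\log R\ge\mathbb E_q\log f\ge-\beta^2V.$$

**The case $\beta>0$.** Let $L=q'/q$ on the support of $q$, so that $L>0$ and $\mathbb E_qL\le1$. Jensen's inequality gives
$$\log R\ge\log\mathbb E_q[\omega L]\ge\mathbb E_q[\omega\log L].$$
The function $f=(1-\beta\omega)/(1-\beta)$ is a positive density with respect to $q$. Jensen's inequality also gives $\mathbb E_q[f\log(L/f)]\le\log\mathbb E_qL\le0$. Therefore
$$\mathrm{KL}(q\|q')+\beta\log R\ge-(1-\beta)\mathbb E_q[f\log L]\ge-(1-\beta)\mathbb E_q[f\log f].$$
Finally, $\mathbb E_q[f\log f]\le\operatorname{Var}_qf=\beta^2V/(1-\beta)^2$, and $\beta\le1/4$. ∎

### C.2 Proof of Lemma B.1

Write $g(x)=g(\lambda;\mathbf Q(x))$, and let $\bar g_n(x)=\bar g_C$ for $x\in C$. Both functions are bounded by $2|\lambda|$.

Rounding moves an outcome by at most some $h_n\to0$, so it changes each $\Lambda$ by at most $|\lambda|h_n$. Before rounding, the moment generating function in a cell is
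$$\mathbb E_{Q_X}\big[e^{\Lambda(Q_a(\cdot\mid X),\lambda)}\mid\mathcal C_n\big].$$
Martingale convergence thus gives $\bar g_n\to g$ almost surely under $Q_X$.

Put $W=\frac12\sum_t|g-\bar g_n|(X_t)$. For any $\gamma,\theta>0$, independence of the covariates and bounded convergence give
$$Q^n(W>\gamma n)\le e^{-\theta\gamma n}\big(\mathbb E_{Q_X}e^{\theta|g-\bar g_n|/2}\big)^n=e^{-\theta\gamma n+o(n)}.$$
On the error event, $\lambda S_n\le0$. By (2),
$$\mathrm{err}_n(P)\le e^{-n\Gamma(P)}\Big[e^{\gamma n}\,\mathbb E_{Q^n}\exp\Big(-\frac12\sum_CI_C\bar g_C\Big)+e^{|\lambda|n-\theta\gamma n+o(n)}\Big].$$
Take exponents, let $\theta\to\infty$, and then let $\gamma\to0$. ∎
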